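\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ent}{\mathcal{E}}

\title{A Sharp Concentration Bound for Q-Learning:\\ Minimax Fluctuations and an Entropic Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an all-time concentration bound for unmodified Q-learning along a single sample path. Let $H=1/(1-\gamma)$. Q-learning is known to need about $H^4/\epsilon^2$ samples per state-action pair, against a minimax rate of $H^3/\epsilon^2$. We show that the entire loss is an upward bias, controlled by the largest entropy of a near-optimal policy. The fluctuations, and with them the exponent of the tail, are of minimax order for every MDP. Under synchronous sampling we determine the worst-case error up to absolute constants, with a lower bound that covers every deterministic stepsize sequence. With $S$ states and $A$ actions, its $L^\nu$ norm after $n$ steps is of exact order $\min\{H,\sqrt{H^3(H\log A+\log S+\nu)/n}\}$. The proof compares exponential moments of the iterates with a soft Bellman equation, and treats the Markov noise through excursions of the chain.
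\end{abstract}

\section{Introduction}\label{sec:intro}

Q-learning \citep{watkins} is the basic model-free algorithm for learning the optimal action values of a discounted Markov decision process (MDP). With one action per state it reduces to tabular TD(0). We study it along one sample path, without averaging, projection or variance reduction. We ask how narrow an envelope can contain its error at all times with probability $1-\delta$.

All-time bounds were proved for asynchronous Q-learning by \citet{cbd}, and for TD(0) with linear function approximation by \citet{cb}. The latter paper, which is our starting point, asks for bounds under Markov noise that decay with time and have exponentially small tails. For Q-learning we seek such a bound with the correct exponent. The usual proof shows that the averaged noise is small in every coordinate at every time, and then passes this estimate through the contraction. With $H=1/(1-\gamma)$, it therefore treats one noise average of size $\epsilon/H$ as enough to cause an error $\epsilon$. The refined analysis of \citet{li} requires
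\begin{equation}\label{eq:known}
n\gtrsim \frac{H^4}{\epsilon^2}\,(\log^4 n)\,\log\frac{SAn}{\delta},\qquad 0<\epsilon\le 1,
\end{equation}
samples per pair in an MDP with $S$ states and $A$ actions. They also show that the power $H^4$ cannot be lowered, although other algorithms need only $H^3$.

We show that the extra factor $H$ does not multiply $\log(S/\delta)$ at all. Apart from terms of lower order, the number of samples per pair that Q-learning needs is at most a constant times
\begin{equation}\label{eq:informal}
\frac{H^3}{\epsilon^2}\Big(\Ent(\epsilon)+\log\frac{SA}{\delta}\Big),
\end{equation}
where $\Ent(\epsilon)\le H\log A$ is the largest discounted entropy of an $\epsilon$-optimal policy. The entropy term affects only overestimation. Theorem~\ref{thm:main} proves this on a single path and for all times at once, with a slightly larger argument in the logarithm. Theorem~\ref{thm:exact} proves \eqref{eq:informal} for synchronous sampling, for all $\epsilon$ and with no lower-order terms. It also gives a matching lower bound at every level of entropy. Thus plain Q-learning attains the minimax rate at high confidence, on large state spaces, and whenever near-optimal policies have little entropy.

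There are two difficulties. The first is to avoid a union bound inside the Bellman recursion. We exponentiate the iterates and bound the maximum over actions by a sum. After a suitable centering this gives a \emph{linear} inequality with nonnegative coefficients. The second is that, on a single path, the noise in an update also determines which pairs are updated next. We sum the linear inequality over time and cut the sum into excursions. The expected number of visits in an excursion is known exactly, so no Poisson equation is needed and no mixing time enters the leading terms.

\subsection{Related Works}

Finite-time bounds for Q-learning include those of \citet{evendar}, \citet{wain-cone}, \citet{qu} and \citet{li}; see \citet{monograph} for a recent account. The closest is \citet{li}. Besides \eqref{eq:known}, they prove a single-path version, a separate $H^3$ bound for TD(0), and an $H^4$ lower bound for constant and rescaled linear stepsizes, all up to logarithmic factors. On a single path, \citet{peng-td} obtains near-minimax rates for TD(0), and \citet{peng-q} studies Q-learning through hitting times of the sampling chain, as we do. The rate $H^3$ is attained by model-based methods \citep{azar}, by variance reduction \citep{wain-vr}, and, under a gap-type condition, by averaging \citep{li-avg}. \citet{lee} analyzes the two signs of the error separately. We know of no earlier bound for Q-learning of the form \eqref{eq:informal}, and of none that is tight up to constants.

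For general contractive stochastic approximation, decaying all-time bounds are given by \citet{cmz} and \citet{chandak26} under martingale noise, and by \citet{qian} and \citet{agrawal} under Markov noise. These allow unbounded iterates. Our argument uses the order structure of the tabular update and does not cover function approximation.

Several ideas in the proof have precedents. Overestimation in Q-learning was identified by \citet{thrun}, and \citet{fox} counter it with entropy regularization. \citet{russo} bound the bias of a single selection by an information term. \citet{odonoghue} derives a soft Bellman inequality for cumulant generating functions of Bayesian posterior values. Our Lemma~\ref{lem:step} is an analogue for the iterates of the algorithm, and the change of scale in it replaces the total variance lemma of \citet{azar}.

\subsection{Outline and Notation}

Section~\ref{sec:background} describes the algorithm and defines the entropy. Section~\ref{sec:main} states the results, Section~\ref{sec:proof} proves the all-time bound, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:A} contains the excursion inequality. The remaining proofs, including the lower bounds, are in Appendix~\ref{app:B}.

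We write $\|\cdot\|$ for the maximum norm. Inequalities between vectors, and scalar functions of vectors, are understood coordinatewise. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

\section{Background on Q-Learning}\label{sec:background}

Let $\Scal$ be a finite state space, and let $A$ be the largest number of actions at a state. Let $\Xcal$ be the set of state-action pairs $x=(s,u)$, and $d=|\Xcal|$. The pair $x$ earns a reward $r(x)\in[0,1]$ and leads to $s'$ with probability $p(s'|x)$. Write $(Pv)(x)=\sum_{s'}p(s'|x)v(s')$. For a discount factor $\gamma\in(0,1)$, the optimal values solve
\[
Q^*=r+\gamma PV^*,\qquad V^*(s)=\max_u Q^*(s,u).
\]
Let $I_n(x)$ indicate that $x$ is sampled at time $n$, and let $s_{n+1}(x)$ be the successor then observed. Starting from a deterministic $Q_0\in[0,H]^{\Xcal}$, Q-learning sets $V_n(s)=\max_uQ_n(s,u)$ and
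\begin{equation}\label{eq:Q}
Q_{n+1}(x)=Q_n(x)+a(n)I_n(x)\Big(r(x)+\gamma V_n(s_{n+1}(x))-Q_n(x)\Big).
\end{equation}
The stepsizes $a(n)\in[0,1]$ are deterministic, and all iterates stay in $[0,H]^{\Xcal}$. Let $\Fcal_n$ be the history up to and including $Q_n$ and $I_n$.

\subsection{Assumptions}

\begin{enumerate}
\item \emph{Sampling.} A fixed stationary behavior policy generates a Markov chain $Y_n=(s_n,u_n)$ on $\Xcal$, with $I_n(x)=1$ exactly when $Y_n=x$, and $s_{n+1}(Y_n)=s_{n+1}$. The chain is irreducible, with stationary law $\pi$. It may be periodic and may start anywhere. Put
\[
\pi_*=\min_x\pi(x),\qquad \sigma_y=\min\{k\ge1:I_k(y)=1\},\qquad \tau=\max_{x,y}\EE_x[\sigma_y].
\]
Since $\EE_y\sigma_y=1/\pi(y)$, we have $\pi_*\tau\ge1$. We also allow \emph{synchronous sampling}, in which $I_n\equiv1$ and all successors are drawn independently. In that case we set $\pi\equiv1$ and $\pi_*=\tau=1$.

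\item \emph{Stepsizes.} We have $0<a(n)\le1$ and
\begin{equation}\label{eq:steps}
0\le\frac1{a(n+1)}-\frac1{a(n)}\le\frac{\pi_*}{48H}\qquad\text{for all }n.
\end{equation}
This includes constant stepsizes, $h/(n+h)$ with $h\ge48H/\pi_*$, and $(n+n_1)^{-\alpha}$ with $0<\alpha<1$ and $n_1$ large.
\end{enumerate}

\subsection{Entropy and the Soft Bellman Equation}

For a stationary randomized policy $\mu$, let $V^\mu$ be its value function. Define
\[
\Ent^\mu(s)=\EE^\mu_s\Big[\sum_{t\ge0}\gamma^t\log\frac1{\mu(u_t|s_t)}\Big],\qquad
\Ent(\epsilon)=\sup\big\{\|\Ent^\mu\|:\ \|V^*-V^\mu\|\le\epsilon\big\}.
\]
The function $\Ent$ is nondecreasing and at most $H\log A$. It does not depend on the behavior policy.

For $\lambda>0$, let $(q_\lambda,v_\lambda)$ solve the soft Bellman equation (see, e.g., \citealp{geist})
\[
q_\lambda=r+\gamma Pv_\lambda,\qquad v_\lambda(s)=\frac1\lambda\log\sum_ue^{\lambda q_\lambda(s,u)}.
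\]
Then $\mu_\lambda(u|s)=e^{\lambda(q_\lambda(s,u)-v_\lambda(s))}$ is a policy. Set
\[
\Delta(\lambda)=\|v_\lambda-V^*\|,\qquad \psi(z)=\inf\{\epsilon>0:\Delta(\epsilon/z)\le\epsilon\}\quad(z>0).
\]

\begin{lemma}\label{lem:soft}
\begin{enumerate}[(a)]
\item We have $v_\lambda\ge V^*$ and $\Delta(\lambda)\le(H\log A)/\lambda$, and $\Delta$ is nonincreasing.
\item Every $\epsilon>\psi(z)$ satisfies $\Delta(\epsilon/z)\le\epsilon$. The function $\psi$ is nondecreasing, and $\psi(2z)\le2\psi(z)$.
\item If $\epsilon>0$ and $\epsilon^2\ge z\,\Ent(\epsilon)$, then $\psi(z)\le\epsilon$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:B}. The soft equation is used only in the analysis.

\section{Main Result}\label{sec:main}

For $\delta\in(0,1)$, define
\[
b_k(n)=\sum_{m=k}^{n-1}a(m),\qquad
L(n)=\log\frac{6dH(2+b_0(n))}{\pi_*\delta},\qquad
\rho(n)=\inf\big\{\epsilon>0:\ \epsilon^2\ge a(n)H^2\Ent(\epsilon)\big\}.
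\]
The quantity $\rho(n)$ will bound the bias. It is never larger than $\sqrt{a(n)H^3\log A}$.

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. For all $0\le n_0\le n$ such that
\begin{equation}\label{eq:start}
\pi_*\tau\,a(n_0)\Big(1+\log A+\frac{L(n)}H\Big)\le\frac18,
\end{equation}
and all $x\in\Xcal$,
\[
-\Gamma(n_0,n)\ \le\ Q_n(x)-Q^*(x)\ \le\ \Gamma(n_0,n)+160\,\rho(n),
\]
where
\[
\Gamma(n_0,n)=5H\exp\Big(-\frac{\pi_*b_{n_0}(n)}{70H}\Big)+160\Big(H\sqrt{a(n)L(n)}+H^2a(n)\Big).
\]
\end{theorem}

\begin{remark}
The three terms of $\Gamma$ come from the initial condition, the fluctuations and the Markov dependence. The last plays the part of the term of order $a(n_0)$ in \citet{cb}, but it decays with $n$. The stepsizes need not depend on $\delta$ or $\tau$.
\end{remark}

\begin{corollary}\label{cor}
Let $a(n)=h/(n+h)$ with $h=70H/\pi_*$. Then $L(n)\le C\log\frac{2dH}{\pi_*\delta}+\log\log(n+3)$, and with probability at least $1-\delta$, for all $n\ge1$,
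\begin{equation}\label{eq:cor}
\|Q_n-Q^*\|\le C\sqrt{\frac{H^4\log A}{\pi_*n}}+C\sqrt{\frac{H^3L(n)}{\pi_*n}}+\frac Cn\Big(\frac{H^3}{\pi_*}+\tau H\big(H\log(2A)+L(n)\big)\Big).
\end{equation}
In particular, for every MDP,
\[
\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\;\|Q_n-Q^*\|\le C\sqrt{\frac{H^3}{\pi_*}}\qquad\text{a.s.}
\]
Suppose also that each state has one optimal action, and that $Q^*(s,u)\le V^*(s)-g$ for all other actions. Then the first term of \eqref{eq:cor} can be deleted for $n\ge70H^3\log(eAH)/(\pi_*g^2)$.
\end{corollary}

The next theorem shows that both leading terms are of the right order. It does not use Assumption 2.

\begin{theorem}\label{thm:exact}
Suppose that sampling is synchronous.
\begin{enumerate}[(a)]
\item Let $a(n)=2H/(n+2H)$. For each $n$ and $\delta$, with probability at least $1-\delta$,
\[
\|Q_n-Q^*\|\le14\max\Big\{\rho(n),\ H\sqrt{a(n)\log(2d/\delta)}\Big\}.
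\]
\item Let $H\ge8$, $S\ge6$, $A\ge1$ and $0\le E\le H\log A$. Let $\mathcal M$ be the class of MDPs with at most $S$ states and at most $A$ actions per state, in which $\|\Ent^\mu\|\le E$ for all $\mu$. Let $Q_0=0$. Then for all $n\ge1$ and $\nu\ge1$,
\[
\inf_{a(\cdot)}\ \sup_{\mathcal M}\ \big(\EE\|Q_n-Q^*\|^\nu\big)^{1/\nu}\ \asymp\ \min\Big\{H,\ \sqrt{\frac{H^3(E+\log S+\nu)}n}\Big\},
\]
where the infimum is over all deterministic sequences in $[0,1]$. The sequence in (a) attains this order. With $E$ deleted from the right side, the lower bound holds for every estimator based on the same samples.
\end{enumerate}
\end{theorem}

\begin{remark}
The moment order $\nu$ plays the role of $\log(1/\delta)$. For $E=H\log A$ the entropy constraint is vacuous, and part (b) gives the exact worst-case error of Q-learning. No algorithm improves on it by more than a constant when $H\log A\le C(\log S+\nu)$.
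\end{remark}

\begin{remark}
Compared with \eqref{eq:known}, the coefficient of $\log(S/\delta)$ is smaller by the factor $H\log^4n$, and there is no restriction on $\epsilon$. For example, an error equal to a small fixed fraction of $H$ takes order $H^2\log A+H\log S$ steps.
\end{remark}

\section{Proof of the Main Result}\label{sec:proof}

We first prove an inequality for one update. We then use it to halve the error over a block of time, and finally chain the blocks.

Fix $\lambda>0$. The two signs of the error are treated together, with the following notation.
\begin{itemize}
\item[$(+)$] $X_n=Q_n$, $\bar X_n=V_n$, $X^*=Q^*$, $\tilde r=r$, and $(q,v,\mu)=(q_\lambda,v_\lambda,\mu_\lambda)$.
\item[$(-)$] $X_n=H-Q_n$, $\bar X_n=H-V_n$, $X^*=q=H-Q^*$, $v=H-V^*$, $\tilde r=1-r$, and $\mu$ is a deterministic optimal policy. In this case $\Delta$ and $\psi$ are to be read as $0$.
\end{itemize}
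Since $H=1+\gamma H$, in both cases an update of $x$ reads
\[
X_{n+1}(x)=(1-a(n))X_n(x)+a(n)\big(\tilde r(x)+\gamma\bar X_n(s_{n+1}(x))\big),
\]
and we have $q=\tilde r+\gamma Pv$ and $X^*\le q\le X^*+\Delta(\lambda)$. For $0<\theta\le1/(4H)$, define
\[
f_\theta(z)=\frac1\theta\log\Big(1+\frac{\theta z}{1-2\theta H}\Big),\qquad 0\le z\le2H.
\]
We will center $X_n$ at $f_\theta(q)$. The concavity of $f_\theta$ absorbs the variance of the updates.

\begin{lemma}\label{lem:step}
Suppose that $\Delta(\lambda)\le H$, and put $\xi(x,s)=\tilde r(x)+\gamma f_\theta(v(s))-f_\theta(q(x))$.
\begin{enumerate}[(a)]
\item $z\le f_\theta(z)\le z+4\theta H^2$ and $0\le\partial_\theta f_\theta(z)\le8H^2$.
\item $\xi\le3H$, and $\sum_sp(s|x)e^{\theta'\xi(x,s)}\le1$ for $0\le\theta'\le\theta$.
\item For a real $\beta$, let $U=e^{\lambda(X_n-f_\theta(q)-\beta)}$ and $W(s)=\sum_u\mu(u|s)U(s,u)$. If $I_n(x)=1$, then with $a=a(n)$ and $s'=s_{n+1}(x)$,
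\[
e^{\lambda(X_{n+1}(x)-f_\theta(q(x))-\beta)}\le e^{\lambda a\xi(x,s')}\,e^{-\lambda a\beta/H}\,U(x)^{1-a}\,W(s')^{\gamma a}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:B}. Now define blocks by
\[
N_0=0,\qquad N_{j+1}=N_j+\Big\lceil\frac{24H}{\pi_*a(N_j)}\Big\rceil.
\]
The length of block $j$ is at most $48H/(\pi_*a(N_j))$. So \eqref{eq:steps} gives
\begin{equation}\label{eq:blocks}
\tfrac12a(N_j)\le a(n)\le a(N_j)\quad(N_j\le n\le N_{j+1}),\qquad 1\le b_{N_j}(N_{j+1})\le48H/\pi_*.
\end{equation}
Call block $j$ \emph{admissible} if \eqref{eq:start} holds with $n_0=n=N_j$. Put
\[
D_j=64\Big(\psi\big(a(N_j)H^2\big)+H\sqrt{a(N_j)L(N_j)}+H^2a(N_j)\Big),\qquad
\epsilon_j=\max\Big\{D_j,\ \max_x(X_{N_j}-X^*)(x)\Big\}.
\]

\begin{lemma}\label{lem:block}
Fix one of the two cases and an admissible block $j$. With probability at least $1-\delta/(j+2)^3$,
\[
X_n-X^*\le\tfrac54\epsilon_j\quad(N_j\le n\le N_{j+1}),\qquad X_{N_{j+1}}-X^*\le\tfrac12\epsilon_j.
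\]
\end{lemma}

\begin{proof}
We condition on $\Fcal_{N_j}$ throughout. Write $N=N_j$, $N'=N_{j+1}$, $\bar a=a(N)$, $L=L(N)$ and $\epsilon=\epsilon_j$. The claim is trivial if $\epsilon\ge2H$, so assume that $\epsilon<2H$.

\medskip\noindent\emph{Step 1: parameters.} Set
\[
\epsilon'=\frac\epsilon{32},\qquad
\lambda=\min\Big\{\frac{\epsilon'}{\bar aH^2},\frac{H\log A+L}{\epsilon'}\Big\},\qquad
\theta=\lambda\bar a,\qquad
\ell=\frac{\lambda\epsilon}{8H},\qquad
\eta=\frac{3\lambda\epsilon}{4(N'-N)}.
\]
Since $\epsilon\ge D_j$, we have $\epsilon'>\psi(\bar aH^2)$ and $\epsilon'\ge H\sqrt{\bar aL}$. Whichever term attains the minimum, Lemma~\ref{lem:soft} gives
\begin{equation}\label{eq:three}
\Delta(\lambda)\le\epsilon',\qquad L/\lambda\le\epsilon',\qquad\theta H^2\le\epsilon'.
\end{equation}
In particular $\theta H\le1/16$, and Lemma~\ref{lem:step} applies. Also $\bar a\ell=\theta\epsilon/(8H)\le1$.

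The block length gives $\eta\le\ell\pi_*\bar a/4$, and the choice of $\lambda$ gives $\ell\le4(\log A+L/H)$. Admissibility therefore implies
\[
\bar a\le\pi_*\tau\bar a\le1/8,\qquad\eta\tau\le\min\{1/8,\ \ell/32\}.
\]
Next, $\epsilon\ge64\bar aH^2$ gives $4\theta H\le\ell/2$. Define $K=e^{\theta H}/(1-2\eta\tau)$ and $\kappa=e^{3\theta H-\ell}$. Since $(1-2\eta\tau)^{-1}\le\min\{4/3,e^{4\eta\tau}\}$, we have $1\le K\le2$ and
\begin{equation}\label{eq:K}
\kappa K\le1,\qquad K\eta/\pi_*\le\bar a\ell/2.
\end{equation}

\medskip\noindent\emph{Step 2: a linear inequality.} For all $n\ge N$, put
\[
\beta_n=\epsilon-\frac\eta\lambda(n-N),\qquad U_n=e^{\lambda(X_n-f_\theta(q)-\beta_n)}.
\]
Over the block, $\beta_n$ decreases from $\epsilon$ to $\epsilon/4$. We have $U_N\le1$, and $U_{n+1}(x)=e^\eta U_n(x)$ whenever $I_n(x)=0$.

Suppose that $I_n(x)=1$ and $N\le n<N'$. Let $\bar U_n(x)=e^{-\eta}\EE[U_{n+1}(x)|\Fcal_n]$. Given $\Fcal_n$, the variable $\log U_{n+1}(x)$ lies in an interval of length $\theta H$, because $0\le\bar X_n\le H$. Hence
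\begin{equation}\label{eq:mult}
e^{-\eta}U_{n+1}(x)\le e^{\theta H}\bar U_n(x).
\end{equation}
Apply Lemma~\ref{lem:step}(c) with $\beta=\beta_n$, noting that $\lambda\beta_n/H\ge2\ell$. With the weighted AM--GM inequality this gives
\begin{align*}
e^{-\eta}U_{n+1}(x)&\le e^{\lambda a\xi(x,s')}e^{-a\ell}\,U_n(x)^{1-a}\big(e^{-\ell}W(s')^\gamma\big)^a\\
&\le e^{\lambda a\xi(x,s')}\Big((1-a)e^{-\bar a\ell/2}U_n(x)+ae^{-\ell}\big(\gamma W(s')+1/H\big)\Big).
\end{align*}
Take conditional expectations and use Lemma~\ref{lem:step}(b). In the term containing $W$, use $e^{\lambda a\xi}\le e^{3\theta H}$. With the stochastic matrix $P_\mu(x,(s,u))=p(s|x)\mu(u|s)$, we obtain
\[
\bar U_n(x)\le(1-a)e^{-\bar a\ell/2}U_n(x)+a\,g_n(x),\qquad g_n=\gamma\kappa P_\mu U_n+1/H.
\]
Let $\alpha(n)=a(n)/(1-a(n))$. This is nonincreasing and at most $2\bar a$ for $n\ge N$. Dividing by $1-a$ gives
\begin{equation}\label{eq:linear}
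\bar U_n(x)+\alpha(n)\bar U_n(x)\le e^{-\bar a\ell/2}U_n(x)+\alpha(n)g_n(x).
\end{equation}

\medskip\noindent\emph{Step 3: successive updates of one pair.} Fix $x$, and let $t_1<t_2<\cdots$ be its update times from $N$ on. Let $J$ be the first index with $t_J\ge N'$. It is a bounded stopping time for $(\Fcal_{t_i})$. Put $Z_i=e^{-\bar a\ell/2}U_{t_i}(x)$. On $\{i<J\}$, \eqref{eq:mult} gives
\[
U_{t_{i+1}}(x)=e^{-\eta}U_{t_i+1}(x)\,e^{\eta(t_{i+1}-t_i)}\le e^{-\eta}U_{t_i+1}(x)+e^{\theta H}\bar U_{t_i}(x)\big(e^{\eta(t_{i+1}-t_i)}-1\big).
\]
By the strong Markov property, Lemma~\ref{lem:exc}(c) of Appendix~\ref{app:A}, and \eqref{eq:K},
\[
\EE[Z_{i+1}|\Fcal_{t_i}]\le e^{-\bar a\ell/2}\Big(1+\frac{K\eta}{\pi(x)}\Big)\bar U_{t_i}(x)\le\bar U_{t_i}(x).
\]
Together with \eqref{eq:linear}, this yields
\begin{equation}\label{eq:super}
\EE[Z_{i+1}|\Fcal_{t_i}]+\alpha(t_i)\bar U_{t_i}(x)\le Z_i+\alpha(t_i)g_{t_i}(x)\qquad\text{on }\{i<J\}.
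\end{equation}
Define
\[
F(x)=\EE\sum_{n=N}^{N'-1}\alpha(n)I_n(x)\bar U_n(x),\qquad
G(x)=\EE Z_1+\EE\sum_{n=N}^{N'-1}\alpha(n)I_n(x)g_n(x).
\]
Both are finite, since $U_n$ is bounded on the block and $\EE Z_1\le(1-\eta\tau)^{-1}\le2$ by Lemma~\ref{lem:exc}(a). Summing \eqref{eq:super} up to $J$ gives $F(x)\le G(x)$. Stopping also at the first $i$ with $Z_i>z$ gives $\PP(\max_{i\le J}Z_i>z)\le G(x)/z$. Since $U_n(x)$ increases between updates, it follows that
\begin{equation}\label{eq:max}
\PP\Big(\max_{N\le n\le N'}U_n(x)>e^{3L}\Big)\le2G(x)e^{-3L}.
\end{equation}

\medskip\noindent\emph{Step 4: the interaction between pairs.} We claim that for all $x,y$,
\begin{equation}\label{eq:cross}
\EE\sum_{n=N}^{N'-1}\alpha(n)I_n(x)U_n(y)\le\frac1{\pi_*}+K\frac{\pi(x)}{\pi(y)}F(y).
\end{equation}
Cut the sum at the updates of $y$. Up to and including the first one, $U_n(y)\le e^{\eta(n-N)}$. By Lemma~\ref{lem:exc}(a), these terms contribute at most
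\[
2\bar a\max_{x'}\EE_{x'}\big[2\sigma_ye^{\eta\sigma_y}\big]\le8\bar a\tau\le1/\pi_*.
\]
Now let $t\in[N,N')$ be an update time of $y$, and let $t'$ be the next one. For $t<n\le t'$, \eqref{eq:mult} gives
\[
\alpha(n)U_n(y)\le\alpha(t)\bar U_t(y)\,e^{\theta H}e^{\eta(n-t)}.
\]
By Lemma~\ref{lem:exc}(b), the expected contribution of these times, given $\Fcal_t$, is at most $\alpha(t)\bar U_t(y)K\pi(x)/\pi(y)$. Summing over $t$ proves \eqref{eq:cross}.

Substitute \eqref{eq:cross} into the definition of $G$. Using $F\le G$, $\kappa\le\kappa K\le1$ and $\sum_{n=N}^{N'-1}\alpha(n)\le96H/\pi_*$, we get
\[
G(x)\le\frac{99}{\pi_*}+\gamma\,\pi(x)\max_y\frac{G(y)}{\pi(y)}.
\]
Divide by $\pi(x)$ and maximize over $x$. This gives $G(x)\le G(x)/\pi(x)\le99H/\pi_*^2$.

\medskip\noindent\emph{Step 5: conclusion.} By \eqref{eq:blocks}, $b_0(N)\ge j$, so $e^L\ge6dH(j+2)/(\pi_*\delta)$. Sum \eqref{eq:max} over $x$. Outside an event of probability at most $198dH\pi_*^{-2}e^{-3L}\le\delta/(j+2)^3$, we have $U_n\le e^{3L}$ for $N\le n\le N'$. Lemma~\ref{lem:step}(a) and \eqref{eq:three} then give
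\[
X_n-X^*\le\Delta(\lambda)+4\theta H^2+3L/\lambda+\beta_n\le\epsilon/4+\beta_n,
\]
which proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $2\sum_{j\ge0}(j+2)^{-3}<1$, with probability at least $1-\delta$ the conclusion of Lemma~\ref{lem:block} holds in both cases for all admissible blocks. We work on this event.

Let $n_0\le n$ satisfy \eqref{eq:start}. Let $i$ be the first index with $N_i\ge n_0$, and let $j$ satisfy $N_j\le n<N_{j+1}$. Suppose first that $j\ge i$. Then blocks $i,\dots,j$ are admissible, so $\epsilon_{k+1}\le\max\{\epsilon_k/2,D_{k+1}\}$ for $i\le k\le j$. By \eqref{eq:blocks} and Lemma~\ref{lem:soft}(b), $D_k\le2D_{k+1}$. Induction from $\epsilon_i\le\max\{H,D_i\}$ gives $\epsilon_j\le\max\{2^{i-j}H,D_j\}$. Hence
\[
X_n-X^*\le\tfrac54\max\{2^{i-j}H,\ D_j\}.
\]
The only other possibility is $j=i-1$, and then this inequality is trivial.

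By \eqref{eq:blocks}, $b_{n_0}(n)\le48H(j-i+2)/\pi_*$. As $48/\log2<70$, we get $2^{i-j}\le4e^{-\pi_*b_{n_0}(n)/(70H)}$. Also, $a(N_j)\le2a(n)$ gives
\[
D_j\le128\Big(\psi\big(a(n)H^2\big)+H\sqrt{a(n)L(n)}+H^2a(n)\Big).
\]
The $\psi$ term is absent in case $(-)$. In case $(+)$ it is at most $\rho(n)$, by Lemma~\ref{lem:soft}(c).
\end{proof}

\section{Conclusions}\label{sec:conc}

Q-learning concentrates at the minimax rate, and its extra sample cost is bounded by the entropy of near-optimal policies. Our lower bounds are for synchronous sampling. They match the upper bound at each level of entropy, though not on each MDP. We do not claim that the terms of order $1/n$ in \eqref{eq:cor} are optimal. It would be useful to treat stepsizes based on visit counts, which avoid tuning to $\pi_*$, and behavior policies that depend on the iterates, for which the excursion formula is no longer exact.

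\appendix
\section{Appendix A: An Excursion Inequality}\label{app:A}

The following are exponentially weighted forms of classical identities for return times; see \citet[Chapter 2]{aldous}.

\begin{lemma}\label{lem:exc}
Let $0\le\eta<1/(2\tau)$. For all $x,y\in\Xcal$:
\begin{enumerate}[(a)]
\item $\EE_xe^{\eta\sigma_y}\le(1-\eta\tau)^{-1}$ and $\EE_x[\sigma_ye^{\eta\sigma_y}]\le\tau(1-\eta\tau)^{-2}$;
\item $\displaystyle\EE_y\sum_{k=1}^{\sigma_y}e^{\eta k}I_k(x)\le\frac{\pi(x)}{\pi(y)(1-2\eta\tau)}$;
\item $\displaystyle\EE_ye^{\eta\sigma_y}-1\le\frac\eta{\pi(y)(1-2\eta\tau)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under synchronous sampling $\sigma_y=1$, and all three claims follow from $e^\eta\le(1-\eta)^{-1}$. Consider a single path.

(a) We have $\sigma_y^m\le m\sum_{k=0}^{\sigma_y-1}(\sigma_y-k)^{m-1}$. The Markov property and induction give $\EE_x\sigma_y^m\le m!\,\tau^m$. Now expand the exponential.

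(b) Let hats refer to the time-reversed chain. Reversing paths gives
\[
\pi(y)\PP_y(Y_k=x,\ \sigma_y\ge k)=\pi(x)\hat\PP_x(\sigma_y=k).
\]
So the left side of (b) equals $(\pi(x)/\pi(y))\,\hat\EE_xe^{\eta\sigma_y}$. By (a) for the reversed chain, it suffices to show that $\hat\EE_x\sigma_y\le2\tau$ for all $x,y$. For $x=y$, both chains have mean return time $1/\pi(y)$. For $x\ne y$, every finite irreducible chain satisfies
\[
\EE_x\sigma_y+\EE_y\sigma_x=\frac1{\pi(x)\,(1-\PP_x(\sigma_x<\sigma_y))}
\]
\citep[Corollary 2.8]{aldous}. The right side is unchanged by reversal, because a loop from $x$ to $x$ has the same probability as the reversed loop has under $\hat\PP_x$. Hence $\hat\EE_x\sigma_y\le2\tau$.

(c) Use $e^{\eta\sigma_y}-1\le\eta\sum_{k=1}^{\sigma_y}e^{\eta k}$, and sum (b) over $x$.
\end{proof}

\section{Appendix B: Technical Proofs}\label{app:B}

\subsection{Proof of Lemma \ref{lem:soft}}

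\begin{proof}
(a) The soft Bellman operator is a monotone $\gamma$-contraction. It dominates the Bellman operator, and it is continuous and nonincreasing in $\lambda$. So $v_\lambda\ge V^*$, and $v_\lambda$ is continuous and nonincreasing in $\lambda$. Average the identity $v_\lambda(s)=q_\lambda(s,u)-\lambda^{-1}\log\mu_\lambda(u|s)$ over $\mu_\lambda$ and iterate. This gives $v_\lambda=V^{\mu_\lambda}+\Ent^{\mu_\lambda}/\lambda$. Put $R(\lambda)=\|V^*-V^{\mu_\lambda}\|$. Since $V^{\mu_\lambda}\le V^*\le v_\lambda$,
\begin{equation}\label{eq:soft}
\max\{\Delta(\lambda),R(\lambda)\}\le\|\Ent^{\mu_\lambda}\|/\lambda\le(H\log A)/\lambda.
\end{equation}

(b) The first two claims hold because $\Delta$ is nonincreasing. For the third, $\Delta(\epsilon/z)\le\epsilon$ implies $\Delta(2\epsilon/(2z))\le2\epsilon$.

(c) Let $\epsilon'>\epsilon$ and $\lambda=\epsilon'/z$, so that $\Ent(\epsilon)/\lambda<\epsilon$. Suppose that $R(\lambda)>\epsilon$. Since $R$ is continuous and tends to $0$ at infinity, $R(\lambda')=\epsilon$ for some $\lambda'>\lambda$. Then \eqref{eq:soft} gives $\epsilon\le\Ent(\epsilon)/\lambda'<\epsilon$, which is impossible. So $R(\lambda)\le\epsilon$, and \eqref{eq:soft} gives $\Delta(\lambda)\le\Ent(\epsilon)/\lambda<\epsilon'$. Thus $\psi(z)\le\epsilon'$ for every $\epsilon'>\epsilon$.
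\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}

\begin{proof}
Write $f=f_\theta$. We have $f(0)=0$ and $f'(z)=(1-\theta(2H-z))^{-1}$, where $0\le\theta(2H-z)\le1/2$. Hence $f$ is concave, and
\[
1\le f'(z)\le1+2\theta(2H-z),\qquad0\le\partial_\theta f'(z)\le4(2H-z).
\]
Integration gives (a).

(b) The numbers $v(s)$, $q(x)$ and $\tilde r(x)+\gamma v(s)$ lie in $[0,2H]$. Concavity gives $\gamma f(z)\le f(\gamma z)$. Together with $f'\ge1$ and $\tilde r\ge0$, this gives
\[
\xi(x,s)\le f\big(\tilde r(x)+\gamma v(s)\big)-f(q(x))\le3H.
\]
The function $e^{\theta f}$ is affine, and $\tilde r(x)+\gamma v(s)$ has mean $q(x)$ under $p(\cdot|x)$. This proves the claim for $\theta'=\theta$. Jensen's inequality extends it to smaller $\theta'$.

(c) We first show that
\begin{equation}\label{eq:W}
e^{\lambda(\bar X_n(s)-f(v(s))-\beta)}\le W(s).
\end{equation}
In case $(+)$, let $u$ maximize $Q_n(s,\cdot)$. The left side equals $U(s,u)e^{\lambda(f(q(s,u))-f(v(s)))}$. Since $q(s,u)\le v(s)$ and $f'\ge1$, this is at most $U(s,u)\mu(u|s)$. In case $(-)$, the action $u$ chosen by $\mu$ satisfies $\bar X_n(s)\le X_n(s,u)$ and $q(s,u)=v(s)$. So \eqref{eq:W} holds in both cases. Finally,
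\begin{align*}
X_{n+1}(x)-f(q(x))-\beta={}&(1-a)\big(X_n(x)-f(q(x))-\beta\big)+a\xi(x,s')\\
&+\gamma a\big(\bar X_n(s')-f(v(s'))-\beta\big)-a\beta/H.
\end{align*}
Multiply by $\lambda$, exponentiate and apply \eqref{eq:W}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
The bound on $L(n)$ follows from $b_0(n)\le1+h\log(n+1)$. Since $b_{n_0}(n)\ge h\log\frac{n+h}{n_0+h}$, the first term of $\Gamma$ is at most $5H(n_0+h)/(n+h)$. Let $M=560\,\tau(H+H\log A+L(n))$, which is at least $h$. Condition \eqref{eq:start} says that $n_0+h\ge M$. If $n+h\ge M$, apply Theorem~\ref{thm:main} with $n_0=\lceil M-h\rceil$. Otherwise use $\|Q_n-Q^*\|\le H\le HM/n$. This proves \eqref{eq:cor} with $160\rho(n)$ as the first term, and $\rho(n)\le\sqrt{a(n)H^3\log A}$. The almost sure statement follows because $\delta$ is arbitrary.

Now assume the gap condition. Let $\|V^*-V^\mu\|\le g$, and let $z(s)$ be the probability that $\mu$ takes a suboptimal action at $s$. From
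\[
V^*(s)-V^\mu(s)=\EE_s^\mu\sum_t\gamma^t\big(V^*(s_t)-Q^*(s_t,u_t)\big)
\]
we get $\EE^\mu_s\sum_t\gamma^tz(s_t)\le1$. The entropy of $\mu(\cdot|s)$ is at most $\phi(z(s))$, where $\phi(z)=z\log(eA/z)$ is concave and increasing on $[0,1]$. Jensen's inequality gives $\Ent(g)\le H\phi(1/H)=\log(eAH)$. For the stated $n$, the number $\epsilon=H\sqrt{a(n)\log(eAH)}$ is at most $g$. Hence $\rho(n)\le\epsilon\le H\sqrt{a(n)L(n)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}: Upper Bounds}

\begin{proof}
Let $L=\log(2d/\delta)$, and take any $\epsilon>\max\{\rho(n),H\sqrt{a(n)L}\}$. For (a) it suffices to show that $\PP(\|Q_n-Q^*\|>14\epsilon)\le\delta$. We may assume that $\epsilon<H/14$. Put $\lambda=\epsilon/(a(n)H^2)$. Then $L/\lambda\le\epsilon$, and $\Delta(\lambda)\le\epsilon$ by Lemma~\ref{lem:soft}.

Let $\theta_k=\lambda a(k)$. We have $\theta_0\ge\sqrt{\log2}/H>1/(4H)>\theta_n$. Let $k_0\le n$ be the first index with $\theta_{k_0}\le1/(4H)$. Then $\theta_{k_0}\ge\theta_{k_0-1}/2\ge1/(8H)$. In either case $(\pm)$, define for $k\ge k_0$
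\[
\beta_k=8\theta_kH^2,\qquad U_k=e^{\lambda(X_k-f_{\theta_k}(q)-\beta_k)}.
\]
As $\beta_{k_0}\ge H$, we have $U_{k_0}\le1$. Since $\theta_k-\theta_{k+1}\le\theta_ka(k)/(2H)$, Lemma~\ref{lem:step}(a) gives
\[
f_{\theta_k}(q)+\beta_k-f_{\theta_{k+1}}(q)-\beta_{k+1}\le16H^2(\theta_k-\theta_{k+1})\le a(k)\beta_k/H.
\]
So Lemma~\ref{lem:step}(c), with $\theta=\theta_k$ and $a=a(k)$, and the AM--GM inequality yield
\[
U_{k+1}(x)\le e^{\theta_k\xi(x,s')}\big((1-a)U_k(x)+a\gamma W(s')+a(1-\gamma)\big).
\]
The successor $s'$ is independent of $U_k$. By Lemma~\ref{lem:step}(b) and induction, $\EE U_k(x)\le1$ for all $x$ and $k\ge k_0$. By Markov's inequality, outside an event of probability at most $e^{-L}$,
\[
X_n(x)-X^*(x)\le\Delta(\lambda)+12\theta_nH^2+L/\lambda\le14\epsilon.
\]
A union bound over $x$ and the two cases proves (a).

In the class $\mathcal M$ we have $\rho(n)\le H\sqrt{a(n)E}$. The uniform policy shows that no state has more than $e^E$ actions, so $\log d\le E+\log S$. Integrating the tail bound (a) gives the upper bound in (b).
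\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}: Lower Bounds}

We need an estimate for the maximum of weighted Bernoulli sums.

\begin{lemma}\label{lem:bern}
Let $m\ge2$ and $0<\zeta\le1/2$. Let $w_i\ge0$ be finitely many weights with $\sum_iw_i\le1$. Let $\chi_i(u)$, $1\le u\le m$, be independent Bernoulli$(\zeta)$ variables, and $B(u)=\sum_iw_i(\zeta-\chi_i(u))$. Then
\[
\EE\max_uB(u)\ge c\sum_iw_i\min\big\{\zeta,\sqrt{\zeta w_i\log m}\big\}.
\]
\end{lemma}

\begin{proof}
Discard the zero weights, and put $\ell=\frac12\log m>1/3$. Choose $\lambda>0$ so that $t_i=\min\{1,\lambda w_i\}$ satisfies $\zeta\sum_it_i^2=\ell$. If no such $\lambda$ exists, take all $t_i=1$; then $\zeta\sum_it_i^2<\ell$.

Tilt the law of one copy $B$ so that $\chi_i$ has mean $\zeta(1-t_i)$. The likelihood ratio has second moment at most $\exp(2\zeta\sum_it_i^2)\le m$. The tilted mean of $B$ is $M=\zeta\sum_iw_it_i$. If all $t_i=1$, the tilted variance is zero. Otherwise $\lambda M\ge\ell$, and the variance is at most
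\[
\zeta\sum_{t_i<1}w_i^2\le M/\lambda\le3M^2.
\]
By Cantelli's inequality, $B\ge M/2$ has tilted probability at least $1/13$. By Cauchy--Schwarz, its original probability is at least $1/(169m)$. So $\PP(\max_{u\ge2}B(u)\ge M/2)\ge1-e^{-1/338}$. Jensen's inequality in $B(1)$ now gives
\[
\EE\max_uB(u)\ge\EE\max\{0,\max_{u\ge2}B(u)\}\ge cM.
\]

Finally, let $t_i'=\min\{1,\sqrt{\ell w_i/\zeta}\}$, so that $\zeta\sum_i(t_i')^2\le\ell$. It suffices to show that $\zeta\sum_iw_it_i'\le2M$. This is clear if all $t_i=1$. Otherwise, by Cauchy--Schwarz,
\[
\zeta\sum_iw_it_i'\le\zeta\sum_{t_i=1}w_i+\frac\zeta\lambda\sum_{t_i<1}t_it_i'\le M+\frac\ell\lambda\le2M.\qedhere
\]
\end{proof}

\begin{proof}[The entropy term]
Let $1\le k\le H$ be real and $m\ge2$ an integer. Put $\omega=k/H$ and $\zeta=1/(2k)$. Consider an MDP with three absorbing states $\top,\diamond,\bot$, whose rewards are $1,1/2,0$, and three other states.
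\begin{itemize}
\item State 1 has one action. It earns $1$, and leads to state 2 with probability $\omega$ and to state 1 otherwise.
\item State 2 has $m$ identical actions. Each earns $1$, and leads to $\bot$ with probability $\zeta$ and to state 3 otherwise.
\item State 3 has two actions. \emph{Continue} earns $1$ and leads to state 1. \emph{Quit} earns $1/2$ and leads to $\diamond$.
\end{itemize}
From state 1, the probability of entering $\bot$ at any given time is at most $\omega\zeta=1/(2H)$. So the policy that never quits has value at least $H/2$ there, and continuing is optimal at state 3. From any initial state, each of states 2 and 3 receives at most $1+k$ discounted visits in expectation. Hence $\|\Ent^\mu\|\le4k\log m$ for every $\mu$. We show that for any stepsizes, with $Q_0=0$,
\begin{equation}\label{eq:lower}
\EE\|Q_n-Q^*\|\ge c\min\Big\{H,\sqrt{H^3k\log m/n}\Big\}.
\end{equation}

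\medskip\noindent\emph{Step 1: the initial condition.} The error at $\top$ is $H\Pi$, where $\Pi=\prod_{j<n}(1-a(j)/H)$. If $b_0(n)<H/2$, then $\Pi\ge1/2$ and we are done. So assume that $b_0(n)\ge H/2$. By contraction, the run started at $Q^*$ with the same samples ends within $H\Pi$ of the run started at $0$. Its error is therefore at most twice as large. It suffices to prove \eqref{eq:lower} for $Q_0=Q^*$. The values of the absorbing states and of quitting then stay exact, and so $V_j(3)\ge H/2$ for all $j$.

\medskip\noindent\emph{Step 2: reduction to additive noise.} Let $T$ be the Bellman operator on action values. Let $\chi_j(u)$ indicate that the sample of $(2,u)$ at time $j$ is $\bot$. The noise in that update is $\gamma V_j(3)(\zeta-\chi_j(u))$. Define
\[
\tilde Q_0=Q^*,\qquad\tilde Q_{j+1}=(1-a(j))\tilde Q_j+a(j)(T\tilde Q_j+\Xi_j),
\]
where $\Xi_j(2,u)=\frac{\gamma H}2(\zeta-\chi_j(u))$ and the other coordinates of $\Xi_j$ vanish. We claim that $\EE Q_n\ge\EE\tilde Q_n$.

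Fix $x$. Let $\Phi_j(Q)$ be the mean of $\tilde Q_n(x)$ when this recursion is started from $Q$ at time $j$. It is convex, because each step has convex nondecreasing coordinates. Consider $\EE[\Phi_{j+1}(Q_{j+1})|\Fcal_j]$. By Jensen's inequality, removing the independent noise at state 1 does not increase it. Neither does multiplying the remaining centered noise by $H/(2V_j(3))\le1$. These two changes turn it into $\Phi_j(Q_j)$. Hence $\EE\Phi_n(Q_n)\ge\Phi_0(Q^*)$, which is the claim.

\medskip\noindent\emph{Step 3: accumulation of the bias.} Put
\[
R_{ij}=\prod_{i<l<j}(1-a(l)),\qquad B_j(u)=\sum_{i<j}a(i)R_{ij}(\zeta-\chi_i(u)),\qquad g_j=\frac{\gamma H}2\,\EE\max_uB_j(u)\ge0.
\]
The difference $\tilde Q_j(2,u)-\frac{\gamma H}2B_j(u)$ does not depend on $u$. Let $e_j^1,e_j^2,e_j^3$ be the means of $\tilde Q_j-Q^*$ at state 1, at any action of state 2, and at (3, continue). With $a=a(j)$,
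\begin{align*}
e^1_{j+1}&=(1-a)e^1_j+a\gamma\big((1-\omega)e^1_j+\omega(e^2_j+g_j)\big),\\
e^2_{j+1}&\ge(1-a)e^2_j+a\gamma(1-\zeta)e^3_j,\\
e^3_{j+1}&=(1-a)e^3_j+a\gamma e^1_j.
\end{align*}
All three sequences are nonnegative. Let $y_j=e^1_j+\gamma\omega e^2_j+\gamma^2\omega(1-\zeta)e^3_j$. Since
\[
\gamma(1-\omega)+\gamma^3\omega(1-\zeta)\ge\gamma^3(1-\omega\zeta)\ge1-4/H,
\]
we obtain
\[
y_{j+1}\ge(1-4a(j)/H)y_j+\gamma\omega a(j)g_j\ge e^{-8a(j)/H}y_j+\gamma\omega a(j)g_j.
\]
Let $j_0$ be the largest index with $b_{j_0}(n)\ge H/2$. Then $b_{j_0}(n)\le H$. By Step 2 and Lemma~\ref{lem:bern},
\[
\EE\|Q_n-Q^*\|\ge\frac{y_n}3\ge c\,\omega\sum_{j=j_0}^{n-1}a(j)g_j
\ge ck\sum_{i=j_0}^{n-1}a(i)\min\big\{\zeta,\sqrt{\zeta a(i)\log m}\big\}\sum_{j=i+1}^{n-1}a(j)R_{ij}^{3/2}.
\]
As $a(j)R_{ij}=R_{ij}-R_{i,j+1}$, the inner sum is at least $\int_{R_{in}}^1\sqrt z\,dz$. This exceeds $1/2$ when $b_{i+1}(n)\ge1$. The indices with $b_{i+1}(n)<1$ have total stepsize at most $2\le H/4$. Those with $a(i)<H/(8n)$ have total stepsize at most $H/8$. The remaining indices $i\ge j_0$ therefore have total stepsize at least $H/8$. So the last display is at least $ckH\min\{\zeta,\sqrt{\zeta H\log m/n}\}$, which proves \eqref{eq:lower}.

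\medskip\noindent\emph{Step 4: choice of $k$ and $m$.} If $4\log2\le E\le4H\log2$, take $m=2$ and $k=E/(4\log2)$. If $E>4H\log2$, take $k=H$ and $m=\lfloor e^{E/(4H)}\rfloor$. In both cases $2\le m\le A$ and $E/8\le k\log m\le E/4$. So the MDP belongs to $\mathcal M$, and \eqref{eq:lower} gives the lower bound $c\min\{H,\sqrt{H^3E/n}\}$. If $E<4\log2$, then $E\le3\nu$, and the next argument suffices.
\end{proof}

\begin{proof}[The term $\log S+\nu$]
We use a testing argument on an example of the kind in \citet{azar}. Take the state $\bot$ and $S-1$ states with one action each. Such a state earns $1$, and moves to $\bot$ with probability $1/H$ or else stays put. Call this model 0. In model $s$, for $1\le s\le S-1$, the exit probability of state $s$ is raised to $(1+z)/H$, where
\[
z=\min\Big\{1,\sqrt{H(\log(S-1)+\nu)/(2n)}\Big\}.
\]
All these models have zero entropy. The value of state $s$ changes from $H/(1+\gamma)$ to $H/(1+\gamma+\gamma z)$, that is, by at least $Hz/7$. Given any estimator, let $\Omega_s$ be the event that it is at distance less than $Hz/14$ from the $Q^*$ of model $s$. Then $\Omega_0\cap\Omega_s=\emptyset$ for $s\ge1$.

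Under model 0, the likelihood ratios of models $1,\dots,S-1$ are independent, with mean $1$ and second moment at most $e^{2nz^2/H}\le(S-1)e^\nu$. So their average has second moment at most $2e^\nu$. If $\PP_s(\Omega_s)\ge1/2$ for all $s\ge1$, the uniform mixture of these models gives $\Omega_0^c$ probability at least $1/2$. Cauchy--Schwarz then gives $\PP_0(\Omega_0^c)\ge e^{-\nu}/8$. In every case, some model has error at least $Hz/14$ with probability at least $e^{-\nu}/8$. Its $L^\nu$ error is at least $Hz/(112e)$. This is the asserted bound for every estimator. Together with the entropy term, it completes the proof of Theorem~\ref{thm:exact}(b).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2026)]{agrawal}
S.~Agrawal, S.~T. Maguluri and M.~Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.

\bibitem[Aldous and Fill(2002)]{aldous}
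D.~Aldous and J.~A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002, recompiled 2014.

\bibitem[Azar et~al.(2013)]{azar}
M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.

\bibitem[Chandak(2026)]{chandak26}
S.~Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

\bibitem[Chandak and Borkar(2023)]{cb}
S.~Chandak and V.~S. Borkar. A concentration bound for TD(0) with function approximation. arXiv preprint, December 2023.

\bibitem[Chandak et~al.(2022)]{cbd}
S.~Chandak, V.~S. Borkar and P.~Dodhia. Concentration of contractive stochastic approximation and reinforcement learning. \emph{Stochastic Systems}, 12(4), 2022.

\bibitem[Chen et~al.(2025)]{cmz}
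Z.~Chen, S.~T. Maguluri and M.~Zubeldia. Concentration of contractive stochastic approximation: Additive and multiplicative noise. \emph{Annals of Applied Probability}, 35, 2025.

\bibitem[Chen et~al.(2026)]{monograph}
Y.~Chen, Y.~Chi, J.~Fan, G.~Li, Y.~Wei and Y.~Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.

\bibitem[Even-Dar and Mansour(2003)]{evendar}
E.~Even-Dar and Y.~Mansour. Learning rates for Q-learning. \emph{Journal of Machine Learning Research}, 5, 2003.

\bibitem[Fox et~al.(2016)]{fox}
R.~Fox, A.~Pakman and N.~Tishby. Taming the noise in reinforcement learning via soft updates. In \emph{UAI}, 2016.

\bibitem[Geist et~al.(2019)]{geist}
M.~Geist, B.~Scherrer and O.~Pietquin. A theory of regularized Markov decision processes. In \emph{ICML}, 2019.

\bibitem[Lee(2026)]{lee}
D.~Lee. Sign-separated asymmetric finite-time error analysis of Q-learning. arXiv:2605.16103, 2026.

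\bibitem[Li et~al.(2023)]{li-avg}
X.~Li, W.~Yang, J.~Liang, Z.~Zhang and M.~I. Jordan. A statistical analysis of Polyak--Ruppert averaged Q-learning. In \emph{AISTATS}, 2023.

\bibitem[Li et~al.(2024)]{li}
G.~Li, C.~Cai, Y.~Chen, Y.~Wei and Y.~Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations Research}, 72(1), 2024.

\bibitem[O'Donoghue(2021)]{odonoghue}
B.~O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. In \emph{NeurIPS}, 2021.

\bibitem[Peng(2026a)]{peng-td}
Y.~Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880, 2026.

\bibitem[Peng(2026b)]{peng-q}
Y.~Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

\bibitem[Qian et~al.(2026)]{qian}
X.~Qian, Z.~Xie, X.~Liu and S.~Zhang. Almost sure convergence rates and concentration of stochastic approximation and reinforcement learning with Markovian noise. \emph{Journal of Machine Learning Research}, 27, 2026.

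\bibitem[Qu and Wierman(2020)]{qu}
G.~Qu and A.~Wierman. Finite-time analysis of asynchronous stochastic approximation and Q-learning. In \emph{COLT}, 2020.

\bibitem[Russo and Zou(2016)]{russo}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem[Thrun and Schwartz(1993)]{thrun}
S.~Thrun and A.~Schwartz. Issues in using function approximation for reinforcement learning. In \emph{Proceedings of the Connectionist Models Summer School}, 1993.

\bibitem[Wainwright(2019a)]{wain-cone}
M.~J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

\bibitem[Wainwright(2019b)]{wain-vr}
M.~J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.

\bibitem[Watkins and Dayan(1992)]{watkins}
C.~J. C.~H. Watkins and P.~Dayan. Q-learning. \emph{Machine Learning}, 8, 1992.

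\end{thebibliography}

\end{document}
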